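# Functional Observers of Luenberger's Order with Linear Error Dynamics: A Converse Theorem for Generic Linearizations with Equal Observability Indices

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a linear system with observability index $\nu+1$, Luenberger's functional observer has order $\nu$ and arbitrary eigenvalues. This paper asks which nonlinear systems keep this property when the error dynamics is linear but the output injection and the output map are arbitrary. The question is answered near an equilibrium, for analytic systems with $p\ge2$ outputs, equal observability indices $\nu+1\ge3$, and linearization outside a set of measure zero. The nonlinear terms are unrestricted. An open set of characteristic polynomials can be assigned if and only if the functional, after an output-dependent change of scale, is a linear function of the state of a subsystem in observer form. All characteristic polynomials can then be assigned by an explicit formula. When $p\le\nu$, the whole system must be equivalent to the Krener–Respondek observer form.

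## 1. INTRODUCTION

A functional observer is attractive when it is both small and tunable. For linear systems, Luenberger [1, 2] showed that these goals are compatible: one functional of the state can be estimated with arbitrary eigenvalues and with order equal to the observability index minus one. The linear theory has since been refined considerably; see [3, 4].

For nonlinear systems, there are two main routes to linear error dynamics. The first transforms the system to observer form [5–7], which is possible only under strong conditions. The second lets the observer have a nonlinear output map [8–10], and this removes those conditions. Consider an analytic system with $n$ states, $p$ independent outputs, and an observable linearization whose spectrum does not contain $0$ in its convex hull. It has local observers of order $n-p$ for all non-resonant eigenvalues. One may therefore hope that a nonlinear output map is equally helpful at Luenberger's much lower order.

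Kravaris and Venkateswaran [11] formulated the functional observer linearization problem. They solved it, one characteristic polynomial at a time, for output maps of the special form

$$\mathcal G(\hat z,y)=C\hat\xi. \tag{1.1}$$

Kravaris [12] later reached Luenberger's order with assignable eigenvalues through an input-output equation that contains derivatives of $y$, and noted that only special cases can be realized in the state-space form of [11]. Neither work determines what a general output map can achieve.

We consider systems

$$\frac{dx}{dt}=F(x),\qquad y=H(x),\qquad z=q(x), \tag{1.2}$$

where $x\in\mathbb R^n$, the output $y\in\mathbb R^p$ is measured, and $z\in\mathbb R$ is to be estimated. The maps $F,H,q$ are real analytic near the origin and vanish there. The question is:

*Which systems (1.2) have functional observers of Luenberger's order with linear error dynamics and tunable eigenvalues, if the output injection and the output map may be arbitrary and may be redesigned for each choice of eigenvalues?*

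We answer it locally, for at least two outputs, equal observability indices that are at least three, and almost every linearization. In this setting the hope expressed above fails. Tunability forces a subsystem to be in observer form, and output maps of the form (1.1) then suffice. A result of similar spirit, in which the free parameter is a sampling period, is due to Chung and Grizzle [13].

Section 2 will define assignability. Section 3 will establish a rigidity property of nonlinear corrections to Luenberger's observer. Section 4 will derive the necessary and sufficient conditions and the design formula. Section 5 will specialize them to nonlinear functionals of linear systems.

## 2. DEFINITION OF ASSIGNABLE ERROR DYNAMICS

Throughout, we assume that

$$n=p(\nu+1),\qquad p\ge2,\qquad \nu\ge2, \tag{2.1}$$

and that the components of $H,L_FH,\dots,L_F^\nu H$ have independent differentials at the origin. Here $L_F$ is the Lie derivative. All observability indices then equal $\nu+1$, and Luenberger's order is $\nu$, compared with $n-p=p\nu$ for a reduced-order state observer.

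We identify $\alpha(s)=s^\nu+\alpha_1s^{\nu-1}+\dots+\alpha_\nu$ with its coefficient vector. Its companion matrix $A_\alpha$ has ones on the superdiagonal and last row $(-\alpha_\nu,\dots,-\alpha_1)$.

**Definition 1:** *The polynomial $\alpha$ is assignable if there are a matrix $A$ with characteristic polynomial $\alpha$ and $C^\infty$ maps $\mathcal T,\mathcal B,\omega$, defined near the origin and vanishing there, such that*

$$L_F\mathcal T=A\mathcal T+\mathcal B(H),\qquad q=\omega(\mathcal T,H). \tag{2.2}$$

These are the invariance conditions of [11] for the observer

$$\frac{d\hat\xi}{dt}=A\hat\xi+\mathcal B(y),\qquad \hat z=\omega(\hat\xi,y), \tag{2.3}$$

whose error $\hat\xi-\mathcal T(x)$ evolves linearly with matrix $A$. No regularity in $\alpha$ is assumed.

We use $y^{(k)}=L_F^kH$, $0\le k\le\nu$, as state coordinates, so that the system reads $y^{(\nu+1)}=f(y,\dots,y^{(\nu)})$. For $k\le\nu$, let $\mathcal V_k$ be the space of sums

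$$b_0(y)+L_Fb_1(y)+\dots+L_F^kb_k(y),$$

where the $b_i$ are formal power series without constant term. For $1\le i\le\nu$, the chain-rule expression for $L_F^ib(y)$ does not involve $f$. It preserves degrees, and contains $y^{(i)}$ only in the term $b'(y)y^{(i)}$. Two consequences follow.

- A series lies in $\mathcal V_k$ if and only if all its homogeneous parts do.
- The $b_i$ are determined by the sum, and they converge if the sum does.

As in [11], the Cayley–Hamilton theorem and (2.2) give

$$\alpha(L_F)\big(C\mathcal T+\mathcal D(H)\big)\in\mathcal V_\nu \tag{2.4}$$

for every row vector $C$ and every series $\mathcal D$ without constant term.

## 3. NONLINEAR CORRECTIONS OF LUENBERGER'S OBSERVER

This section involves only the linearization, and we work over $\mathbb C$. A *form* is a homogeneous polynomial, and *generic* means outside a proper algebraic subset. The standard facts from algebraic geometry that we use can be found in [14].

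Write the linearization as $\chi(d/dt)y=0$, where $\chi(s)=s^{\nu+1}I+\chi_\nu s^\nu+\dots+\chi_0$, and let $L$ be its Lie derivative. Define linear coordinates by $v_\nu=y$ and $v_{k-1}=Lv_k+\chi_ky$. As in Fuhrmann's polynomial models [15], collect them in $v(s)=\sum_{k=0}^\nu v_ks^k$. Then

$$Lv(s)=sv(s)-\chi(s)y. \tag{3.1}$$

Comparing coefficients shows that the linear maps $T$ satisfying $LT=AT+By$ for some $B$ are exactly

$$T(A,\Gamma)=\sum_{k=0}^{\nu}A^k\Gamma v_k,\qquad \Gamma\in\mathbb C^{\nu\times p}. \tag{3.2}$$

Fix a degree $d\ge2$. Let $\mathbf P$, $\mathbf Q$ and $\mathbf Y$ be the spaces of forms of degree $d$ in the state, in $(\xi,y)$, and in $y$, respectively. Put $\mathbf V=\mathbf Y\oplus L\mathbf Y\oplus\dots\oplus L^\nu\mathbf Y$. With $\alpha(s)=\det(sI-A)$, define

$$N(\chi,A,\Gamma):\mathbf Q/\mathbf Y\to\mathbf P/\mathbf V,\qquad \omega\mapsto\alpha(L)\,\omega\big(T(A,\Gamma),y\big).$$

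This is a matrix with polynomial entries in $(\chi,A,\Gamma)$. It measures the effect of a degree-$d$ term in the output map that output injection cannot reproduce. If $N$ is injective, the components of $(T,y)$ are linearly independent, since the $d$-th power of a linear relation would lie in the kernel.

*One moving eigenvalue*

Let $A=\operatorname{diag}(\lambda,\mu_1,\dots,\mu_{\nu-1})$, and let $\Gamma$ have rows $c_0,\dots,c_{\nu-1}$, with the first entry of $c_0$ nonzero. The components of $T$ are $c_0v(\lambda)$ and $c_iv(\mu_i)$. Write $a(s)=\prod_i(s-\mu_i)$ and $\pi=(\chi,\mu,c)$.

To include $\lambda=\infty$, put $\varepsilon=1/\lambda$ and

$$t=\varepsilon^\nu c_0v(1/\varepsilon),\qquad u_\varepsilon=\varepsilon^{\nu+1}c_0\chi(1/\varepsilon)y.$$

Both are polynomial in $\varepsilon$ and equal $u=c_0y$ at $\varepsilon=0$. By (3.1), $t-\varepsilon Lt=u_\varepsilon$. For $\varepsilon\ne0$ we may therefore replace the variable $c_0v(\lambda)$ by $\eta=Lt$. The binomial theorem gives

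$$(1-\varepsilon L)t^d=u_\varepsilon^d-\varepsilon^2R_\varepsilon,\qquad R_0=\tbinom d2u^{d-2}(Lu)^2, \tag{3.3}$$

with $R_\varepsilon$ polynomial in $\varepsilon$. Set

$$\Omega=L(t^d)=d(u_\varepsilon+\varepsilon\eta)^{d-1}\eta=L(u_\varepsilon^d)+\varepsilon L^2(u^d)+O(\varepsilon^2). \tag{3.4}$$

Suppose that $\varepsilon\neq0$ and that $u_\varepsilon$ contains $y_1$, as it does for small $\varepsilon$. Each element of $\mathbf Q/\mathbf Y$ is then uniquely $\omega'+e\varepsilon^{-2}\Omega$, where $e\in\mathbb C$ and $\omega'$ contains neither $y_1^{d-1}\eta$ nor a monomial in $y$ alone. Since $a(L)L(u_\varepsilon^d)\in\mathbf V$, equation (3.3) shows that $-\varepsilon N$ becomes

$$\tilde N(\varepsilon,\pi):(\omega',e)\mapsto a(L)\big[(1-\varepsilon L)\omega'-eLR_\varepsilon\big]\pmod{\mathbf V}. \tag{3.5}$$

This matrix is polynomial in $(\varepsilon,\pi)$. Call $\pi$ *good* if $N$ is injective for every $\lambda\in\mathbb C$ and $\tilde N(0,\pi)$ is injective.

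**Lemma 1:** *A generic $\pi$ is good.*

*Proof:* The pairs $(\lambda,\pi)$ with $\lambda\in\mathbb P^1$ at which injectivity fails form a Zariski closed set, and projection along $\mathbb P^1$ is a closed map. Thus goodness is Zariski open, and one example suffices.

Let $\mathbf e_k$ denote the unit vectors of $\mathbb C^p$. Take $c_0=\mathbf e_1^T$, $c_1=\dots=c_{\nu-1}=\mathbf e_2^T$ and distinct $\mu_i$. Take $\chi$ diagonal, with $k$-th entry $\chi^k$ having distinct roots $\kappa_{k0},\dots,\kappa_{k\nu}$. Writing $v^k$ for the $k$-th component of $v$, define coordinates $x_{ki}$ by

$$\frac{v^k(s)}{\chi^k(s)}=\sum_{i=0}^\nu\frac{x_{ki}}{s-\kappa_{ki}}. \tag{3.6}$$

Then $Lx_{ki}=\kappa_{ki}x_{ki}$ and $y_k=\sum_ix_{ki}$. Each monomial is an eigenvector of $L$, and we call its eigenvalue its *weight*.

Identify a state with the value $h(s)$ of $v(s)$. The components of $(T,y)$ are independent, and their common kernel is

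$$K=\{h:\ \deg h<\nu,\ \ h^1(\lambda)=0,\ \ a\text{ divides }h^2\}.$$

At $\lambda=\infty$, where $\eta=Ly_1$, the middle condition reads $\deg h^1<\nu-1$. The forms in $(T,y)$ are those invariant under translation by $K$, and we call them *invariant*. Factors and partial derivatives of a nonzero invariant form are invariant. Invariant forms of positive degree vanish on $K$.

Both $N$ and $\tilde N$ split according to the multidegree $\delta=(\delta_1,\dots,\delta_p)$ in the $p$ groups of variables. The openness argument applies to each block. We may therefore choose $\kappa$ and $\mu$ separately for each $\delta$.

Fix $\delta$, and let $l$ and $j$ be the first and last indices at which it is nonzero. Put

$$M_i=\frac1{x_{li}}\prod_kx_{ki}^{\delta_k}\quad(i=0,1),\qquad M'=\frac1{x_{j\nu}}\prod_kx_{k\nu}^{\delta_k},$$

and let $\rho_0,\rho_1,\sigma$ be the weights of $M_0,M_1,M'$. Choose the $\kappa_{ki}$ linearly independent over $\mathbb Q$. If $j\ge2$, then add a common constant to all of them so that

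$$\rho_0+\sigma=\rho_1. \tag{3.7}$$

In both cases, two integer combinations of the $\kappa_{ki}$ with the same sum of coefficients are equal only if they are identical. Finally, take $\mu_i=\rho_0+\kappa_{li}$ for $1\le i\le\nu-1$. These choices have three properties.

(P1) In multidegree $\delta$, the kernel of $a(L)$ consists of the forms $M_0\ell$ with $\ell\in\operatorname{span}(x_{l1},\dots,x_{l,\nu-1})$.

(P2) No $\mu_i$ equals any of the roots $\kappa$.

(P3) No $\kappa_{1i}$ is the weight of a monomial of multidegree $\delta$.

Property (P1) holds because monomials of the same degree have distinct weights. For $j=1$, (P2) and (P3) follow from rational independence and $d\ge2$. For $j\ge2$, we have $\mu_i=\rho_1-\sigma+\kappa_{li}$, which has coefficient sum one and a negative coefficient. This gives (P2). Also $\kappa_{1i}=\kappa_{1i}+\rho_0+\sigma-\rho_1$ has coefficient sum $d$, while its coefficients in group $j$ sum to $\delta_j-1$. This gives (P3).

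The space $K$ contains $h_*=(s-\lambda,a,\dots,a)$, or $h_*=(1,a,\dots,a)$ when $\lambda=\infty$. By (P2), all coordinates of $h_*$ are nonzero, except for $x_{1i}$ when $\lambda=\kappa_{1i}$.

*Step 1.* Let $X$ be the monomial of multidegree $\delta$ and weight $\lambda$ outside $\ker a(L)$, if there is one, and let $X=0$ otherwise. We claim that an invariant form $\omega=M_0\ell+\tau X$, with $\tau\in\mathbb C$, is zero.

Suppose $\tau X=0$ and $\ell\ne0$. Then $\ell$ and all variables of $M_0$ vanish on $K$. Hence $M_0=x_{10}^{d-1}$, $l=1$, $\lambda=\kappa_{10}$, and $\ell\in\operatorname{span}(y_1,x_{10})$. This is impossible, because $\ell$ contains neither $x_{1\nu}$ nor $x_{10}$.

Suppose $\tau X\neq0$. By (P3), no coordinate of $h_*$ vanishes, so no variable divides $\omega$. A variable $x$ of $M_0$ is therefore absent from $X$, and $x\,\partial\omega/\partial x$ is a positive multiple of $M_0\ell$. Both $\omega$ and $\partial\omega/\partial x$ vanish at $h_*$. Thus $X(h_*)=0$, a contradiction.

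*Step 2: finite $\lambda$.* Let $\omega$ be invariant, with $(L-\lambda)a(L)\omega=\beta(L)y^\delta$ and $\deg\beta\le\nu$. Every monomial of multidegree $\delta$ occurs in $y^\delta$, so $\beta(\mu_i)=0$ and $a$ divides $\beta$. After subtracting a multiple of $y^\delta$ from $\omega$, we have

$$(L-\lambda)\omega=\theta\,y^\delta+M_0\ell,\qquad \theta\in\mathbb C.$$

Suppose $\theta\ne0$. Then no monomial of multidegree $\delta$ outside $\ker a(L)$ has weight $\lambda$. The monomials $M'x_{ji}$ lie outside that kernel. Differentiate $\omega$ along $h_*^j\mathbf e_j\in K$ and take the coefficient of $M'$. By (3.6),

$$0=\sum_{i=0}^\nu\frac{x_{ji}(h_*)}{\sigma+\kappa_{ji}-\lambda}=-\frac{h_*^j(\lambda-\sigma)}{\chi^j(\lambda-\sigma)}.$$

If $j=1$, the numerator is $-\sigma\ne0$. If $j\ge2$, then $\lambda=\sigma+\mu_i=\rho_1+\kappa_{li}$ for some $1\le i\le\nu-1$. This is the weight of $M_1x_{li}\notin\ker a(L)$. Both cases are contradictory, so $\theta=0$. Now $\omega$ has the form treated in Step 1, and $\omega=0$.

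*Step 3: $\lambda=\infty$.* In the same way, an element of the kernel of $\tilde N(0,\pi)$ satisfies

$$\omega'-eLR_0=\theta_0y^\delta+\theta_1L(y^\delta)+M_0\ell,$$

where the term with $e$ is present only if $j=1$.

If $j\ge2$, differentiate along $a\mathbf e_j\in K$. On this vector $y=0$ and $Ly=\mathbf e_j$, so the coefficient of $M'$ gives $\theta_1=0$.

If $j=1$, differentiate along $s^{\nu-2}\mathbf e_1\in K$. On this vector $y_1=Ly_1=0$ and $L^2y_1=1$. The derivative of $LR_0$ is $d(d-1)y_1^{d-2}Ly_1$, so the coefficient of $x_{1\nu}^{d-1}$ gives $e=0$.

In both cases $M_0\ell$ is now invariant, and it vanishes by Step 1. What remains of $\omega'$ consists of monomials excluded by its definition. Hence $\omega'=0$. $\square$

*All eigenvalues moving*

Write the linear part of $q$ as $z_0=\sum_{k=0}^\nu m_kv_k$, and from now on let $\Gamma$ have rows $m_0,\dots,m_{\nu-1}$. The first component of $T_\alpha=T(A_\alpha,\Gamma)$ equals $z_0$ modulo $y$, so $T_\alpha$ is the map of Luenberger's observer. Put $N_\alpha=N(\chi,A_\alpha,\Gamma)$.

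**Lemma 2:** *For generic $(\chi,\Gamma)$, the set of $\alpha\in\mathbb C^\nu$ at which $N_\alpha$ is not injective has codimension at least two.*

*Proof:* Let $Z$ be the set of all $(\chi,A,\Gamma)$ at which $N$ is not injective. It is a proper algebraic set by Lemma 1. It is invariant under the action $(A,\Gamma)\mapsto(UAU^{-1},U\Gamma)$ of the connected group $GL_\nu(\mathbb C)$. If an irreducible polynomial $\Delta$ defines a component of $Z$ of codimension one, then each $U$ multiplies $\Delta$ by a nonzero constant.

For diagonal $A$ and good $\pi$, the polynomial $\Delta$ has no zero in $\lambda$, so it does not depend on $\lambda$. By permutation, it depends on none of the diagonal entries. By conjugation, $\Delta(\chi,A,\Gamma)=\Delta(\chi,0,\Gamma)$ for all diagonalizable $A$, and hence for all $A$. A generic $(\chi,\Gamma)$ therefore avoids all such components.

The other components form an invariant set $Z'$ of codimension at least two. Consider

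$$(U,\chi,\alpha,\Gamma)\mapsto(\chi,UA_\alpha U^{-1},U\Gamma).$$

Its nonempty fibres have dimension $\nu$, the dimension of the centralizer of $A_\alpha$. This is also the difference between the dimensions of source and target. Hence the preimage of $Z'$ has codimension at least two. By invariance, so does $\{(\chi,\alpha,\Gamma):(\chi,A_\alpha,\Gamma)\in Z'\}$, and so does its fibre over a generic $(\chi,\Gamma)$. $\square$

**Proposition 1:** *Fix $d\ge2$ and let $(\chi,\Gamma)$ be generic. Suppose that $Q_\alpha\in\mathbf P/\mathbf V$ is an affine function of $\alpha$, and that $N_\alpha\omega=Q_\alpha$ is solvable for a Zariski dense set of $\alpha$. Then there is a form $P(z_0,y)$, independent of $\alpha$, such that whenever $N_\alpha$ is injective the solution satisfies*

$$\omega(T_\alpha,y)=P(z_0,y)\pmod{\mathbf Y}.$$

*Proof:* The rank condition for solvability extends from the dense set, so there is a unique solution $\omega_\alpha$ wherever $N_\alpha$ is injective. It is rational in $\alpha$. By Lemma 2 it is regular outside codimension two, so it is polynomial. Write

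$$P_\alpha:=\omega_\alpha(T_\alpha,y)=\sum_kP^{[k]}(\alpha-s^\nu)\in\mathbf P/\mathbf Y,$$

where $P^{[k]}$ is homogeneous of degree $k$ on the space of polynomials of degree less than $\nu$.

For such a polynomial $a=\sum a_ks^k$, put $m(a)=\sum a_km_k$. We may assume that $\operatorname{rank}\Gamma=\min(p,\nu)\ge2$. For generic $a,a'$, the forms $u=m(a)y$ and $u'=m(a')y$ are then independent, and so are $u^d$, $u'^d$ and $(u+u')^d$. Consequently:

$(*)$ A linear map whose value at generic $a$ is a multiple of $(m(a)y)^d$ is zero.

Now fix a generic monic $a$ of degree $\nu-1$, with roots $\mu_i$, and let $\lambda\to\infty$ along $\alpha=(s-\lambda)a$. The coefficient rows of $a$ and of $(1-\varepsilon s)a/(s-\mu_i)$ are left eigenvectors of $A_\alpha$. Diagonalizing $A_\alpha$ thus gives parameters $\pi(\varepsilon)$ with

$$c_0=m(a),\qquad c_i=m\big((1-\varepsilon s)a/(s-\mu_i)\big).$$

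The polynomials $a$ and $a/(s-\mu_i)$ form a basis, so at $\varepsilon=0$ the map $\Gamma\mapsto c$ is an isomorphism. By Lemma 1, $\pi(0)$ is good for generic $(\chi,\Gamma,a)$.

The equation becomes $\tilde N(\varepsilon,\pi(\varepsilon))(\omega',e)=-\varepsilon Q_\alpha$. Its right side is bounded and its matrix has an injective limit. Thus $(\omega',e)$ is bounded, and (3.4) yields

$$P_\alpha=e\,\big[\lambda^2L(u_\varepsilon^d)+\lambda L^2(u^d)\big]+O(1),\qquad u=m(a)y. \tag{3.8}$$

Since $\alpha-s^\nu=-\lambda a+O(1)$, it follows that $P^{[k]}=0$ for $k\ge3$. It also follows that $e$ has a limit $e_0$ and that $P^{[2]}(a)=e_0L(u^d)$. In particular, $P^{[2]}$ takes all its values in $L\mathbf Y$.

Reducing (3.8) modulo $L\mathbf Y$ gives $P^{[1]}(a)\equiv-e_0L^2(u^d)$. The sum $\mathbf Y+L\mathbf Y+L^2\mathbf Y$ is direct and $L,L^2$ are injective on $\mathbf Y$, because $\nu\ge2$. So $(*)$ gives $e_0=0$, and $P^{[2]}=0$. Dividing (3.8) by $\lambda$ now shows that $P^{[1]}(a)$ is a multiple of $L(u^d)$. By $(*)$ again, $P^{[1]}=0$.

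Hence $P_\alpha$ is represented by a fixed form $P$, which is a form in $(T_\alpha,y)$ for generic $\alpha$. Let $\sum m'_kv_k$ be any partial derivative of $P$ of order $d-1$. It is a linear combination of the components of $(T_\alpha,y)$. Take $\alpha=(s-\lambda)a$ and evaluate on the states $h=a(s)\zeta$, $\zeta\in\mathbb C^p$. After diagonalization, only the component $m(a)v(\lambda)$ survives. So $m'(a)=\sum_{k<\nu}a_km'_k$ is a multiple of $m(a)$ for generic $a$.

Since $\operatorname{rank}\Gamma\ge2$, additivity makes the multiplier constant. Thus all these derivatives lie in $\operatorname{span}(z_0,y)$, and $P$ is a form in $(z_0,y)$. $\square$

## 4. NECESSARY AND SUFFICIENT CONDITIONS FOR EIGENVALUE ASSIGNMENT

Call a linearization $(F'(0),H'(0),q'(0))$ *regular* if it satisfies the observability assumption of Section 2, if $\operatorname{rank}\Gamma=\min(p,\nu)$, and if Lemma 2 and Proposition 1 apply to it for every $d\ge2$. The other linearizations lie in a countable union of proper algebraic sets. Therefore *almost every linearization is regular*, in the sense of Lebesgue measure.

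The main result can now be stated.

**Proposition 2:** *For an analytic system (1.2) satisfying (2.1) and having a regular linearization, the following are equivalent.*

*(a) No nonzero polynomial in $\alpha_1,\dots,\alpha_\nu$ vanishes at all assignable $\alpha$. This holds, for instance, if a nonempty open set of $\alpha$ is assignable.*

*(b) Every $\alpha$ is assignable by an analytic observer with output equation*

$$g(\hat z,y)=C\hat\xi+\mathcal D(y), \tag{4.1}$$

*where $g$ does not depend on $\alpha$ and $\partial g/\partial z(0)\ne0$.*

*(c) For some $r\le p$, there are $\mathbb R^r$-valued maps $w_k(x),\psi_k(y),\phi(y)$, a function $g(z,y)$, and constant rows $\gamma_k$ such that*

$$L_Fw_k=w_{k-1}+\psi_k(H)\quad(0\le k\le\nu),\qquad w_{-1}=0,\qquad w_\nu=\phi(H), \tag{4.2}$$

$$g(q,H)=\gamma_0w_0+\dots+\gamma_{\nu-1}w_{\nu-1}. \tag{4.3}$$

*Here all maps are analytic and vanish at the origin, $\operatorname{rank}\phi'(0)=r$, and $\partial g/\partial z(0)\ne0$.*

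*When these conditions hold, then for almost every $\alpha$, every analytic observer (2.3) with characteristic polynomial $\alpha$ has an output map of the form (4.1).*

*Proof:* Clearly (b) implies (a).

i) *Necessity: (a) implies (c).* Choose an observer $(A,\mathcal B,\omega,\mathcal T)$ for each assignable $\alpha$. Let $\mathcal A_d$ be the set of assignable $\alpha$ at which $N_\alpha$ is injective in all degrees $2,\dots,d$. By (a) and Lemma 2, each $\mathcal A_d$ is Zariski dense.

We first identify the linear parts. Let $T=T(A,\Gamma')$ and $C\xi+Dy$ be the linear parts of $\mathcal T$ and $\omega$. Then $CA^k\Gamma'=m_k$ for $k<\nu$. The matrix $U$ with rows $C,CA,\dots,CA^{\nu-1}$ satisfies $UA=A_\alpha U$ and $U\Gamma'=\Gamma$, so $UT=T_\alpha$. For $\alpha\in\mathcal A_2$, the components of $(T_\alpha,y)$ are independent, so $U$ is invertible. We may thus assume $T=T_\alpha$.

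Next we construct polynomials $g_d(z,y)$, independent of $\alpha$, such that for all $\alpha\in\mathcal A_d$

$$g_d(\omega(\xi,y),y)=C\xi+\mathcal D_{\alpha,d}(y)+O(d+1). \tag{4.4}$$

Here $O(d+1)$ denotes terms of degree at least $d+1$. Start with $g_1=z$. Given $g_{d-1}$, let $\omega_d$ be the degree-$d$ part of $g_{d-1}(\omega(\xi,y),y)$. Substitute $\xi=\mathcal T(x)$, apply $\alpha(L_F)$, and take the degree-$d$ part. By (2.4),

$$N_\alpha\omega_d=\big[\alpha(L_F)\,g_{d-1}(q,H)\big]_d\pmod{\mathbf V}. \tag{4.5}$$

The right side is affine in $\alpha$. Proposition 1 gives one form $P$, which can be taken real, with $\omega_d=P(C\xi+Dy,y)$ modulo $\mathbf Y$ for all $\alpha\in\mathcal A_d$. Then $g_d=g_{d-1}-P$ satisfies (4.4).

Let $g$ be the limiting formal series and put $\tilde z=g(q,H)$. By (4.4) and (2.4), the terms of $\alpha(L_F)\tilde z$ of degree at most $d$ lie in $\mathcal V_\nu$ for $\alpha\in\mathcal A_d$. Since $\mathcal A_d$ affinely spans $\mathbb R^\nu$ and $d$ is arbitrary,

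$$\tilde z,\ L_F\tilde z,\ \dots,\ L_F^\nu\tilde z\in\mathcal V_\nu. \tag{4.6}$$

It remains to extract (4.2) and to prove convergence. Let $\Phi$ be the space of scalar formal series $\varphi(y)$ with $\varphi(0)=0$ and $L_F^{\nu+1}\varphi\in\mathcal V_\nu$. Every element of $\mathcal V_\nu$ is annihilated by $\partial^2/\partial y_i^{(1)}\partial y_j^{(\nu)}$. Applying this operator to $L_F^{\nu+1}\varphi$ gives

$$(\nu+1)\frac{\partial^2\varphi}{\partial y_i\partial y_j}+\sum_{k=1}^p\frac{\partial\varphi}{\partial y_k}\,\frac{\partial^2f_k}{\partial y_i^{(1)}\partial y_j^{(\nu)}}(y,0,\dots,0)=0. \tag{4.7}$$

Equations of this type are familiar for output transformations [6, 16]. Along the rays $\tau\mapsto\tau y$, (4.7) is a linear ordinary differential equation for $\nabla\varphi$, with coefficients analytic in $(\tau,y)$. Hence each $\varphi\in\Phi$ converges and is determined by $\varphi'(0)$.

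Let the components of $\phi$ be a basis of $\Phi$, so that $\phi'(0)$ has full row rank. Write $L_F^{\nu+1}\phi=\sum_{k=0}^\nu L_F^k\psi_k$, where the $\psi_k$ converge by Section 2. Define $w_\nu=\phi(H)$ and $w_{k-1}=L_Fw_k-\psi_k(H)$. Then $w_{-1}=0$, which proves (4.2). The span $\mathcal S$ of the components of the $w_k$ satisfies

$$\mathcal S\subset\mathcal V_\nu,\qquad L_F\mathcal S\subset\mathcal S+\mathcal V_0,\qquad L_F^k\Phi\subset\mathcal S+\mathcal V_{k-1}\quad(1\le k\le\nu).$$

Suppose $\tilde z\in\mathcal S+\mathcal V_k$ with $1\le k\le\nu$, say $\tilde z\in L_F^kb(y)+\mathcal S+\mathcal V_{k-1}$. Applying $L_F^{\nu+1-k}$ and using (4.6) gives $L_F^{\nu+1}b\in\mathcal V_\nu$. So $b\in\Phi$, and $\tilde z\in\mathcal S+\mathcal V_{k-1}$. Descending from $k=\nu$, we obtain $\tilde z\in\mathcal S+\mathcal V_0$.

Absorbing a function of $y$ into $g$ gives (4.3) as an identity of formal series. Since $\Gamma\ne0$, the functions $q,H$ are part of an analytic coordinate system. The right side of (4.3) is analytic, so $g$ converges.

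ii) *Sufficiency: (c) implies (b).* Let $G$ have rows $\gamma_0,\dots,\gamma_{\nu-1}$, let $C=[1\ 0\ \cdots\ 0]$, and put $\mathcal T=\sum_{k=0}^\nu A_\alpha^kGw_k$. We have $CA_\alpha^kG=\gamma_k$ for $k<\nu$. Substitution of (4.2) and (4.3) therefore verifies (2.2) for the observer

$$\begin{aligned}\frac{d\hat\xi}{dt}&=A_\alpha\hat\xi+\sum_{k=0}^\nu A_\alpha^kG\psi_k(y)-A_\alpha^{\nu+1}G\phi(y),\\ g(\hat z,y)&=C\hat\xi-CA_\alpha^\nu G\phi(y).\end{aligned} \tag{4.8}$$

This is Luenberger's construction applied to (4.2), and it belongs to the class (1.1) of [11].

iii) *Form of all observers.* For almost every $\alpha$, the map $N_\alpha$ is injective in every degree. Take any analytic observer for such an $\alpha$, and take $g$ from (c). Suppose that $d\ge2$ is the lowest degree in which the homogeneous part $\omega_d$ of $g(\omega(\xi,y),y)$ is not in $\mathbf Y$. Since $\alpha(L_F)g(q,H)\in\mathcal V_\nu$, the calculation (4.5) gives $N_\alpha\omega_d=0$, a contradiction. Hence (4.1) holds. $\square$

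Taking linear parts in (4.2) gives $\psi_k'(0)=-\phi'(0)\chi_k$, so the linear part of $w_k$ is $\phi'(0)v_k$. With the normalization $\partial g/\partial z(0)=1$, equation (4.3) then gives

$$\gamma_k\phi'(0)=m_k\qquad(0\le k<\nu). \tag{4.9}$$

In particular $r\ge\operatorname{rank}\Gamma=\min(p,\nu)$. When $r=p$, the $w_k$ form a coordinate system. This proves the following.

**Corollary 1:** *Under the assumptions of Proposition 2, let $p\le\nu$. A nonempty open set of $\alpha$ is assignable if and only if both of the following hold:*

- *changes of state and output coordinates bring the whole system to the Krener–Respondek observer form, that is, (4.2) with $r=p$;*
- *$z$ is a function of $y$ and of one linear combination of the new state coordinates.*

Condition (c) can be checked without solving (2.2). First find $\Phi$ among the solutions of the linear system (4.7) that vanish at the origin, which form a space of dimension at most $p$. Then compute the $w_k$ and solve (4.9). Condition (c) holds exactly when (4.9) is solvable and

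$$dq\wedge dH_1\wedge\dots\wedge dH_p\wedge d\Big(\sum_{k<\nu}\gamma_kw_k\Big)=0.$$

If this test fails, all assignable polynomials lie on one algebraic hypersurface.

*Example:* Let $p=\nu=2$, so that $n=6$, and consider

$$\dddot y+\chi_2\ddot y+\chi_1\dot y+\chi_0y=(\theta_1\dot y_1^2+\theta_2y_1\ddot y_1)\,\mathbf e_1,$$

with a functional $z$ for which the linearization is regular. Equation (4.7) forces $\phi$ to be linear, and Corollary 1 requires $r=2$. The right side must therefore lie in $\mathcal V_2$, which happens exactly when $\theta_1=\theta_2$.

If $\theta_1\ne\theta_2$, the assignable second-order polynomials lie on an algebraic curve, whatever the injection and the output map. In contrast, if the linearization is also asymptotically stable, fourth-order observers exist for almost all eigenvalues [8, 9].

If $\theta_1=\theta_2=\theta$, then (4.2) holds with

$$w_2=y,\qquad w_1=v_1-\tfrac12\theta y_1^2\,\mathbf e_1,\qquad w_0=v_0-\theta y_1\dot y_1\,\mathbf e_1.$$

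Tunable second-order observers then exist exactly when $z$ is a function of $y$ and $m_0w_0+m_1w_1$, and (4.8) provides them.

## 5. NONLINEAR FUNCTIONALS OF LINEAR SYSTEMS

When $F$ and $H$ are linear, (4.7) shows that $\Phi$ consists of the linear forms in $y$, and one can take $w_k=v_k$. Condition (c) then says that $q$ is a function of $z_0$ and $y$.

**Corollary 2:** *Under the assumptions of Proposition 2, let $F$ and $H$ be linear. A nonempty open set of $\alpha$ is assignable if and only if $q(x)$ is a function of $q'(0)x$ and $H(x)$.*

Two examples in this class show the role of the hypotheses.

*One assignable polynomial is not enough.* Take a regular linearization and a generic $\alpha$. Let $\ell$ be a component of $T_\alpha$ outside $\operatorname{span}(z_0,y)$. For $q=z_0+\ell^2$, this $\alpha$ is assignable with a quadratic output map, although (c) fails.

*Some linearizations must be excluded.* Let $q=v_0^1+(v_1^1)^2$, where the superscript denotes the first component, so that $\operatorname{rank}\Gamma=1$. For every $\alpha$, choose a column $b$ with $(A_\alpha,b)$ controllable. Then $T(A_\alpha,b\mathbf e_1^T)$ and $y$ determine $v_0^1,\dots,v_{\nu-1}^1$. Hence every $\alpha$ is assignable, although (c) fails.

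## 6. CONCLUSION

This paper has characterized the analytic systems that admit tunable functional observers of Luenberger's order with linear error dynamics. The characterization is local, and it holds for at least two outputs, equal observability indices that are at least three, and almost every linearization. At order $n-p$, a nonlinear output map removes the need for an observer form. At Luenberger's order it does not, and the special output maps of [11] lose no generality for tunable designs.

The proof does not describe the exceptional linearizations explicitly. Unequal observability indices, orders strictly between $\nu$ and $n-p$, and observers with nonlinear error dynamics are not covered.
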